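# The Price of Determinism in Gradient-Free Optimization with Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prokhorov, Chebykin, Gasnikov and Beznosikov showed that zero-order optimization in dimension $d$, under Markovian noise with mixing time $\tau$, pays a factor $d+\tau$ rather than $d\tau$. We determine how much of this saving survives when the method has no randomness of its own. We consider smooth strongly convex problems with a fixed condition number (at least 3) and with $d$ at least polylogarithmic in the other parameters. Write the i.i.d. complexity as $dS^2$ with $S\ge1$, so that the randomized Markovian rate is $(d+\tau)S^2$.

For two-point feedback with uniformly bounded gradient noise, and no smoothness bound on individual realizations, the deterministic complexity is $\tilde\Theta(\sqrt{d\tau(d+\tau)}\,S)$ when $S^2\le\min\{d,\tau\}$. For larger $S$, a deterministic method attains the randomized rate. In particular, the cost grows as $d\sqrt\tau$ in the range $\tau\le d$, where mixing is free for randomized methods. The same rates hold for one-point feedback with bounded noise when $\tau\ge d$. If only the second moment of the noise is bounded, the deterministic complexity is the full product $\tilde\Theta(d\tau S^2)$ for both types of feedback.

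## 1 Introduction

In reinforcement learning and in distributed optimization, successive observations often come from one trajectory of a Markov chain. A gradient method then obtains about one independent sample per mixing time $\tau$, and its complexity is multiplied by $\tau$. Replacing gradients by function values costs a factor that depends on the dimension $d$.

Prokhorov et al. [1] found that these two losses do not multiply. While the chain is mixing, a zero-order method can probe many different directions. They first explain this by cycling through the coordinates. They then pass to random directions, which they present as an equally effective alternative and use in their theorems.

This leaves open whether the randomness can be removed. The question is delicate because the oracle is itself random, so a deterministic method can try to extract random bits from its answers. We show that the limiting resource is the entropy of the chain, which may be as small as $\tilde O(1/\tau)$ bits per call.

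### 1.1 Related works

⋄ **Markovian and zero-order noise.** The factor $\tau$ for first-order methods is established in [2, 3]. Dimension factors for independent zero-order noise are established in [4, 5]. The additive rate and the corresponding lower bounds are due to [1]. These lower bounds apply to randomized methods, so they cannot detect a cost of determinism.

⋄ **Deterministic methods.** Deterministic perturbation sequences are used in simulation optimization [6]. With exact oracles, randomization is known to help in nonconvex problems [7, 8]. As [8] points out, a method with a fixed seed is deterministic. The tolerance of finite differences and of randomized methods to non-random errors is studied in [9–11]. Our errors have mean zero and our objectives are well conditioned. Up to logarithms, the separation that we prove disappears at $\tau=1$.

⋄ **Tools.** Our lower bounds use resisting oracles [12], the Gaussian linear family of [4], and the rare-atom argument from mean estimation [13]. They also use McShane extension [14] and Lasry–Lions regularization [15]. Our algorithm uses von Neumann's extractor [16], pairwise independent sampling [17], and the majority selection rule of [12].

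⋄ **Hypothesis.** The starting hypothesis of [1] is that Markovian noise multiplies the zero-order complexity by $\tau$. They refute it with a randomized method. We examine it for deterministic methods.

### 1.2 Our contribution

⋄ **Uniformly bounded noise.** We construct a chain whose answers look independent along a typical run but which carries little entropy. It gives the two-point lower bound $\tilde\Omega(d\sqrt\tau S)$ for $\tau\le d$. A second construction gives $\tilde\Omega(\tau\sqrt dS)$ for both types of feedback. For example, at $S=1$ and $\tau=d$, randomized methods need $\tilde O(d)$ calls and deterministic methods need $\tilde\Theta(d^{3/2})$. For one-point feedback this separation holds under exactly the assumptions of [1, Theorem 1].

⋄ **Bounded second moment.** In this model, in which [1] state their lower bounds, the product hypothesis is true for deterministic methods.

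⋄ **Matching algorithm.** A deterministic method attains these bounds in the ranges of Table 1. It either extracts enough bits from the noise to enlarge its set of directions, or finds the noise so predictable that the current set suffices.

**Table 1.** Oracle calls up to logarithms, under the conditions of Corollary 1. The last column is tight. The parameter $S$ is defined in (1).

| Noise | Feedback and range | Randomized | Deterministic |
|---|---|---|---|
| uniformly bounded | two-point, $S^2\le\tau\le d$ | $dS^2$ | $d\sqrt\tau\,S$ |
| uniformly bounded | either, $S^2\le d\le\tau$ | $\tau S^2$ | $\tau\sqrt d\,S$ |
| second moment | either, every $\tau$ | $(d+\tau)S^2$ | $d\tau S^2$ |

Norms are Euclidean. The symbols $\lesssim$ and $\simeq$ hide universal constants. A tilde hides powers of logarithms of $d,\tau,S,L/\mu$ and $R/\sqrt\varepsilon$.

## 2 Main results

We minimize $f(x)=\mathbb E_{Z\sim\pi}F(x,Z)$ over $\mathbb R^d$. The noise is $h(x,z)=F(x,z)-f(x)$.

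**Assumption 1.** The function $f$ is $L$-smooth and $\mu$-strongly convex, and its minimizer satisfies $\|x^*\|\le R$. We write $\kappa=L/\mu$.

**Assumption 2.** The chain $(Z_j)$ is stationary, with kernel $\mathrm Q$ and invariant law $\pi$. For all $z,z'$ and $j$, the total variation distance between $\mathrm Q^j(z,\cdot)$ and $\mathrm Q^j(z',\cdot)$ is at most $4^{-\lfloor j/\tau\rfloor}$.

Each noise assumption has a uniform version (U) and a weaker second-moment version (V).

**Assumption 3 (for one-point).** For every $x$: (U) $|h(x,z)|\le\sigma_1$ for all $z$, or (V) $\mathbb E_\pi h(x,Z)^2\le\sigma_1^2$.

**Assumption 3′ (for two-point).** Each $h(\cdot,z)$ is differentiable and $\Lambda(z)$-Lipschitz, where (U) $\Lambda(z)\le\sigma_2$ for all $z$, or (V) $\mathbb E_\pi\Lambda(Z)^2\le\sigma_2^2$.

The uniform versions are Assumptions 4 and 4′ of [1]. We do not assume that every $F(\cdot,z)$ is $L$-smooth. Section 2.3 explains why this matters.

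Call $j$ returns $F(x_j,Z_j)$ under one-point feedback. Under two-point feedback it also returns $F(y_j,Z_j)$. A *method with $b$ bits* draws a uniform seed from $\{0,1\}^b$ and makes $N$ calls. Its queries and its output $\hat x$ are measurable functions of the seed and of the earlier answers. It is *deterministic* if $b=0$.

The method knows the parameters in the assumptions, but it does not observe the states. It is *$\varepsilon$-accurate* if $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on every admissible instance. Set

$$
S=\frac{\sqrt d\,\sigma_1}{\mu\varepsilon}\quad\text{(one-point)},\qquad S=\frac{\sigma_2}{\mu\sqrt\varepsilon}\quad\text{(two-point)}.\tag{1}
$$

For fixed $\kappa$ and $S\ge1$, both smooth rates of [1] become $\tilde O((d+\tau)S^2)$.

### 2.1 Batching with few random bits

We estimate $\nabla f$ at a fixed point $x$. By adding coordinates that the oracle ignores, we may assume that $d$ is a power of two. Fix a step $t>0$ and powers of two $m\le d$, $T$ and $n=2^\ell\ge\max\{d,T,2\}$.

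**Directions.** Split the coordinates into $K=d/m$ blocks of size $m$. A *design* consists of $n$ probes that visit the blocks cyclically. Probe $i$ uses a direction $u_i\in[-1,1]^m$, placed in its block.

For $m=1$, take $u_i=1$, which needs no seed. For $m\ge2$, divide $[-1,1]$ into $n$ equal cells. Identify the grid of midpoints in $[-1,1]^m$ with the field of $2^{m\ell}$ elements, and set $u_i=\omega_1+\alpha_i\omega_2$ for distinct field elements $\alpha_i$. A uniform seed $(\omega_1,\omega_2)$ has $2m\ell$ bits and makes the $u_i$ uniform on the grid and pairwise independent. In both cases $\|u_i\|^2\le m$ and $\mathbb E u_iu_i^\top=\nu I$ with $\nu\in[1/4,1]$.

The answer to probe $i$ is

$$
Y_i=\frac{F(x+tu_i,Z_i^+)-F(x-tu_i,Z_i^-)}{2t}.
$$

The states $Z_i^\pm$ coincide under two-point feedback and are consecutive under one-point feedback.

**Sessions.** We group the probes into *sessions* of $T$ consecutive probes. Sessions are separated by idle calls, whose answers are discarded, so that the chain mixes. Running the same design a second time gives answers $Y_i'$. On block $k$, the *plain* and *filtered* estimators are

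$$
\hat g_k=\frac K{\nu n}\sum_{i\text{ in block }k}u_iY_i,\qquad
\tilde g_k=\frac K{\nu n}\sum_{i\text{ in block }k}u_iY_i\mathbf 1\{Y_i=Y_i'\}.
$$

Let $p_k$ be the probability that two independent stationary answers to the same random probe of block $k$ differ. Put

$$
P=\sum_{k=1}^K\Big(p_k+\frac1n\Big),\qquad A=\|\nabla f(x)\|^2+L^2t^2d.
$$

Let $s=\sigma_1/t$ for one-point feedback and $s=\sigma_2$ for two-point feedback.

**Lemma 1.** Let Assumptions 1 and 3 (3′) hold. Suppose that the seed is uniform and that the sessions use independent stationary trajectories, independent of the seed. Then

$$
\begin{aligned}
&\text{(a) under (V):}&&\mathbb E\|\hat g-\nabla f(x)\|^2\lesssim L^2t^2d+\tfrac dnA+\tfrac{d+T}n\,Ks^2,\\
&\text{(b) under (U):}&&\mathbb E\|\hat g-\nabla f(x)\|^2\lesssim L^2t^2d+\tfrac dnA+\tfrac{d+T}n\,\ell Ps^2,\\
&\text{(c) under (V), }T=1\text{:}&&\mathbb E\|\tilde g-\nabla f(x)\|^2\lesssim L^2t^2d+\tfrac dnA+\ell P(A+s^2).
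\end{aligned}
$$

Bound (a) loses a factor $K$ when the seed is short. Bounds (b) and (c) recover it when repeated answers usually agree. When they often disagree, we can extract a longer seed.

### 2.2 Algorithm

**Algorithm 1 (deterministic gradient estimate).** Start with the empty seed. For $m=1,2,4,\dots,d$:

1. Build the design with block size $m$ from the current seed, and run it twice.
2. If $m=d$, return $\hat g$.
3. Compare the answer vectors of corresponding sessions. For each unequal pair, record one bit saying which vector is lexicographically larger.
4. If there are fewer than $4m\ell$ bits, return $\hat g$ under (U) and $\tilde g$ under (V). Otherwise take the first $4m\ell$ bits as the new seed.

We use this estimate inside projected gradient descent.

**Theorem 1.** Let Assumptions 1, 2 and 3 (3′) hold, with $S\ge1$ and $R\ge\sqrt\varepsilon$. For either type of feedback, the following $\varepsilon$-accurate methods exist.

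1. Under (U), a deterministic method with $\tilde O\big(\kappa^3\big[(d+\tau)S^2+\sqrt{d\tau(d+\tau)}\,S\big]\big)$ calls.
2. Under (V), a deterministic method with $\tilde O(\kappa^3d\tau S^2)$ calls.
3. Under (V), for each $1\le m\le d$, a method with $\tilde O(\kappa m)$ bits and $\tilde O\big(\kappa^3\frac dm(d+\tau)S^2\big)$ calls.

Part 3 with $m=d$ gives the randomized column of Table 1 under our assumptions. Part 1 attains the same rate without random bits once $S^2\ge\min\{d,\tau\}$.

### 2.3 Lower bounds

Throughout this subsection, $L\ge3\mu$ and $R\ge200\sqrt\varepsilon$. Our main theorem bounds the product of the number of calls and the total entropy available from the seed and the chain.

**Theorem 2 (calls versus entropy).** Consider two-point feedback under Assumptions 1, 2 and 3′(U). Every $\varepsilon$-accurate method with $b$ bits and $N\ge1$ calls satisfies

$$
N\cdot H\gtrsim d^2S^2,\qquad\text{where } H=b+\Big(1+\frac N\tau\Big)\log(2N).
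$$

The next theorem handles slow mixing and one-point feedback.

**Theorem 3 (waiting for a rare state).** Consider an $\varepsilon$-accurate method with $b$ bits and $N\ge1$ calls under Assumptions 1, 2 and 3 (3′). Suppose that $H_0=b+\log(2N)\le d/64$. Put

$$
\Gamma=\frac{\sqrt d\,S}{H_0}\quad\text{(one-point)},\qquad\Gamma=\frac{\sqrt d\,S}{\sqrt{H_0}}\quad\text{(two-point)}.
$$

Then $1+N/\tau\gtrsim\Gamma$ under (U), and $1+N/\tau\gtrsim\Gamma^2$ under (V).

**Corollary 1.** Fix $\kappa\ge3$. Let $R\ge200\sqrt\varepsilon$, $S\ge1$ and $d\ge C\log^2(2d\tau S)$ for a sufficiently large universal $C$. The least number of calls of an $\varepsilon$-accurate deterministic method is:

- $\tilde\Theta(\sqrt{d\tau(d+\tau)}\,S)$ under (U) when $S^2\le\min\{d,\tau\}$, for two-point feedback, and also for one-point feedback if $\tau\ge d$;
- $\tilde\Theta(d\tau S^2)$ under (V), for both types of feedback.

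**Remark.** For two-point feedback under (U), with $1\le S^2\le\tau\le d$ and $1\le b\le d$, Theorem 2 gives

$$
N=\tilde\Omega\big(\min\{d^2S^2/b,\ d\sqrt\tau S\}\big).
$$

For fixed $\kappa$, Theorem 1 attains this with $\tilde O(b)$ bits. Private bits therefore begin to help at $b\approx dS/\sqrt\tau$. When $S^2$ is polynomially smaller than $\tau$, the additive rate requires nearly $d$ of them.

**Discussion.** The one-point bound in Theorem 3 applies to the coordinate scheme sketched in [1, Section 2.1], and to every deterministic replacement for it. That sketch compares only variances at a fixed step. Coordinate differences also have a larger bias, which forces a smaller step.

For $S\ge1$, the realizations in our two-point instances are $O(\sigma_2)$-Lipschitz on the ball of radius $200\sigma_2/\mu$, which contains $x^*$. The two-point lower bounds therefore also apply to the non-smooth setting of [1], read on a bounded domain, with $G\simeq\sigma_2$.

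They do not apply if every $F(\cdot,z)$ is $L$-smooth, as in [1, Theorem 1′]. In that case coordinate differences recover the partial derivatives of each realization up to $O(Lt)$. Inequality (4) below, with $m=1$, then gives the additive rate deterministically.

One range remains open. For one-point feedback under (U) with $1\le S^2\le\tau<d$, we prove only $\tilde\Omega(\tau\sqrt dS)$ and $\tilde O(d\sqrt\tau S)$. We have not optimized the dependence on $\kappa$. Algorithm 1 compares real answers exactly, and its purpose is to establish oracle complexity.

## A Appendix overview

Appendix B proves the upper bounds. Appendix C proves the lower bounds and does not use Appendix B, except to conclude Corollary 1. Appendix D contains three auxiliary facts.

## B Proofs of upper bounds

### B.1 Proof of Lemma 1

Write $W=(Z^+,Z^-)$. Decompose an answer in block $k$ as $Y=c_k(u)+\zeta_k(u,W)$, where $c_k$ is the central difference of $f$. For each $u$ we have $\mathbb E_W\zeta_k=0$.

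The remainder $\rho_k(u)=c_k(u)-\langle\nabla_kf(x),u\rangle$ is odd and $Lt\sqrt m$-Lipschitz on the cube. Hence $c_k$ is odd and $\Lambda_k$-Lipschitz, with

$$
\Lambda_k=\|\nabla_kf(x)\|+Lt\sqrt m,\qquad\sum_k\Lambda_k^2\le2A.
$$

**Noise estimates.** Under two-point feedback, $\zeta_k(\cdot,W)$ is odd and $\Lambda(Z^+)$-Lipschitz. Under one-point feedback, $\mathbb E_W\zeta_k^2\le s^2$ for every $u$, and $|\zeta_k|\le s$ under (U). By Lemma 3, $\mathbb E\zeta_k^2\lesssim s^2$ in all cases.

Let $\zeta_k'$ use the same direction and an independent copy $W'$ of $W$. Under (U),

$$
\mathbb E\zeta_k^2=\tfrac12\mathbb E(\zeta_k-\zeta_k')^2\le2\,\mathbb E\big[\zeta_k^2\mathbf 1\{Y\ne Y'\}\big]\lesssim s^2\ell\,(p_k+1/n).\tag{2}
$$

The last step is immediate for one-point feedback. For two-point feedback it is Lemma 3, applied conditionally on $(W,W')$.

Under (V) we claim that

$$
\mathbb E\big[\zeta_k^2\mathbf 1\{Y=Y'\}\big]\lesssim s^2\ell\,(p_k+1/n).\tag{3}
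$$

Fix $u$, and let $p_k(u)$ be the conditional probability of disagreement. Let $a_1,a_2,\dots$ be the atoms of $\zeta_k(u,W)$, with masses $w_1\ge w_2\ge\cdots$. Conditionally on $u$, the left side of (3) equals $\sum_jw_j^2a_j^2$, which is zero if there are no atoms.

Since $1-p_k(u)=\sum_jw_j^2\le w_1$, we have $w_j\le1-w_1\le p_k(u)$ for $j\ge2$. These atoms contribute at most $p_k(u)\mathbb E_W\zeta_k^2$. For the first atom, the zero mean and Cauchy–Schwarz give

$$
w_1^2a_1^2=\big(\mathbb E_W[\zeta_k\mathbf 1\{\zeta_k\ne a_1\}]\big)^2\le p_k(u)\,\mathbb E_W\zeta_k^2.
$$

Thus the left side of (3) is at most $2\mathbb E[p_k(u)\zeta_k^2]$. This proves (3) for one-point feedback. For two-point feedback, apply Lemma 3 with $\chi=p_k(u)$ for each fixed $W$, and then integrate $\Lambda(Z^+)^2$.

**Plain estimator.** Each block receives $J=n/K$ probes, and $m/J=d/n$. Given all the states, the vectors $u_iY_i$ are pairwise independent. The expected conditional variance of $\hat g_k$ is therefore at most

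$$
\frac m{\nu^2J}\mathbb EY^2\lesssim\frac dn\big(\Lambda_k^2+\mathbb E\zeta_k^2\big).
$$

Its conditional mean is

$$
\nabla_kf(x)+\frac1\nu\mathbb E_u[u\rho_k(u)]+\frac1J\sum_{i\text{ in block }k}\bar\zeta_k(W_i),\qquad\bar\zeta_k(W)=\frac1\nu\mathbb E_u[u\zeta_k(u,W)].
$$

Bessel's inequality gives $\|\mathbb E_u[u\phi(u)]\|^2\le\nu\,\mathbb E_u\phi^2$ for every $\phi$. So the second term has squared norm $O(L^2t^2m)$, and $\mathbb E\|\bar\zeta_k\|^2\lesssim\mathbb E\zeta_k^2$.

The vectors $\bar\zeta_k(W_i)$ are centered and independent across sessions. A session contains at most $\lceil T/K\rceil$ of them. By Cauchy–Schwarz within each session, their average has second moment at most

$$
\frac{\lceil T/K\rceil}J\mathbb E\|\bar\zeta_k\|^2\lesssim\frac{K+T}n\mathbb E\zeta_k^2.
$$

Summing over the blocks yields

$$
\mathbb E\|\hat g-\nabla f(x)\|^2\lesssim L^2t^2d+\frac dnA+\frac{d+T}n\sum_k\mathbb E\zeta_k^2.\tag{4}
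$$

Part (a) follows from $\mathbb E\zeta_k^2\lesssim s^2$, and part (b) follows from (2).

**Filtered estimator.** Write $Y\mathbf 1\{Y=Y'\}=c_k+e_k$, where

$$
e_k=\zeta_k\mathbf 1\{Y=Y'\}-c_k\mathbf 1\{Y\ne Y'\}.
$$

By (3) and Lemma 3, $\mathbb Ee_k^2\lesssim(s^2+\Lambda_k^2)\,\ell\,(p_k+1/n)$. For $T=1$, the summands of $\tilde g_k$ are pairwise independent without any conditioning. Its variance is $O\big(\frac dn(\Lambda_k^2+\mathbb Ee_k^2)\big)$. By Bessel's inequality, its squared bias is $O(L^2t^2m+\mathbb Ee_k^2)$. Summing over $k$ and using $n\ge d$ proves (c). ∎

### B.2 Proof of Theorem 1

Take $T\simeq\tau$ in parts 1 and 3, and $T=1$ in part 2. For a small universal $c>0$, set

$$
t=\frac{c\,\mu\sqrt\varepsilon}{L\sqrt{d\log(2d)}}.
$$

Then $s/(\mu\sqrt\varepsilon)=\tilde O(\kappa S)$ for both types of feedback.

**Step 1: independent sessions.** Algorithm 1 uses at most $n_*=(2n/T)\log_2(2d)$ sessions. Before each one, make $\tau\lceil\log_4(20n_*)\rceil$ idle calls. Given the past, its first state is then within total variation distance $1/(20n_*)$ of $\pi$.

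With probability at least $19/20$, the run can thus be coupled with one whose sessions are independent and stationary. We analyze that run. The number of calls is $\tilde O(n)$ when $T\simeq\tau$, and $\tilde O(n\tau)$ when $T=1$.

Given the seed, the two copies of a session are independent and identically distributed. Conditionally on the earlier stages and on the set of unequal pairs, the recorded bits are therefore independent and fair. So Lemma 1 applies at every stage, conditionally on reaching it.

**Step 2: where the algorithm stops.** For a stage $m<d$, put

$$
\lambda=\frac n{TK}\sum_kp_k.
$$

Call the stage *quiet* if $\lambda<240m\ell$. This property does not depend on the realized seed or states. At a quiet stage, $P\lesssim d\ell T/n$.

Let $D$ be the number of unequal pairs of sessions. Given the seed, $D$ is a sum of independent indicators. A pair of sessions differs with probability at least the average disagreement probability of its probes. Hence

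$$
\mathbb E[D\mid\text{seed}]\ge X:=\frac1T\sum_{i=1}^np_{k(i)}(u_i),
$$

where $k(i)$ is the block of probe $i$. We have $\mathbb EX=\lambda$, and pairwise independence gives $\operatorname{Var}X\le\lambda$. Applying Chebyshev's inequality to $X$, and then conditionally to $D$, gives

$$
\mathbb P(D<\lambda/4)\le\frac4\lambda+\frac8\lambda.
$$

The algorithm therefore stops at a non-quiet stage $m<d$ with probability at most $1/(20m)$. These probabilities sum to at most $1/10$.

**Step 3: accuracy.** Apply Lemma 1(b) or (c) at the quiet stages, and Lemma 1(a) with $K=1$ at the last stage. By Markov's inequality and a union bound, with probability at least $9/10$ every such stage that is reached has squared error

$$
\lesssim\log(2d)\Big[L^2t^2d+\frac{d\ell^2}nA+\mathcal Vs^2\Big],
$$

where

$$
\mathcal V=\frac{d+\tau}n+\frac{\ell^2d\tau(d+\tau)}{n^2}\ \text{ in part 1},\qquad\mathcal V=\frac{d\ell^2}n\ \text{ in part 2}.
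$$

Recall that $\|\nabla f(x)\|\le L\|x-x^*\|$ and $S\ge1$. We can choose $n=\tilde O\big(\kappa^2[(d+\tau)S^2+\sqrt{d\tau(d+\tau)}S]\big)$ in part 1, and $n=\tilde O(\kappa^2dS^2)$ in part 2, so that the output $g$ satisfies

$$
\|g-\nabla f(x)\|\le r_x:=\frac\mu{12}\big(\sqrt\varepsilon+\|x-x^*\|\big).\tag{5}
$$

Given any past, this holds with probability at least $1-\frac1{20}-\frac1{10}-\frac1{10}=\frac34$.

For part 3, round $m$ down to a power of two and run a single design with a fresh private seed. Lemma 1(a) gives the same guarantee (5) with $n=\tilde O(\kappa^2(d/m)(d+\tau)S^2)$.

**Step 4: descent.** Repeat the estimate $O(\log(1/\beta))$ times. By Azuma's inequality, more than half of the results satisfy (5) with probability at least $1-\beta$. Select the result that is the center of the smallest ball containing more than half of them. That ball has radius at most $2r_x$ and contains an accurate result. So the selected vector $g$ has error at most $3r_x$.

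Let $x^+$ be the projection of $x-g/L$ onto the ball of radius $R$. The exact gradient step is a contraction with factor $1-1/\kappa$, so

$$
\|x^+-x^*\|\le\Big(1-\frac3{4\kappa}\Big)\|x-x^*\|+\frac{\sqrt\varepsilon}{4\kappa}.
$$

Starting from $0$, after $j_*=\lceil\frac43\kappa\log(3R/\sqrt\varepsilon)\rceil$ successful steps the distance is at most $\frac23\sqrt\varepsilon$. With $\beta=\varepsilon/(8j_*R^2)$, the expected squared error is at most $4\varepsilon/9+4R^2j_*\beta<\varepsilon$. The method computes $\tilde O(\kappa)$ estimates in total, which proves all three parts. ∎

## C Lower bounds

Put $\theta=\min\{1,2/\tau\}$. At each step, both chains below draw a fresh state from $\pi$ with probability $\theta$. Coupling these draws bounds the distance in Assumption 2 by $(1-\theta)^j\le4^{-\lfloor j/\tau\rfloor}$.

### C.1 Proof of Theorem 2

We use linear noise whose gradient may be much larger than $\sigma_2$. A method with little entropy can reach only a small set of points. On that set the noise has small slope, so it agrees there with an admissible noise.

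**The chain.** Let $M=10N^2$, and take the state space $\mathbb Z_{2M}$. With probability $1-\theta$ the chain moves from $z$ to $z+1$. Otherwise it jumps to a uniform state. The uniform law is invariant.

Call a trajectory $(z_1,\dots,z_N)$ *regular* if both of the following hold:

- its states are distinct modulo $M$;
- $z_{j+1}\ne z_j+1$ for at most $r=\lfloor20\theta N\rfloor$ indices $j$.

Two given times have states that agree modulo $M$ with probability at most $1/M$, because this requires a jump between them. So the first condition fails with probability at most $1/20$. By Markov's inequality, the same holds for the second. A trajectory is thus regular with probability at least $9/10$.

There are at most $2M(2MN)^r$ regular trajectories. A *scenario* is a pair consisting of a seed and a regular trajectory. Over all scenarios, the method queries at most

$$
n_{\mathcal X}=2N\cdot2^b\cdot2M(2MN)^r
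$$

points, and $\log n_{\mathcal X}\lesssim H$.

**An auxiliary oracle.** Set

$$
\lambda^2=2\log(200Mn_{\mathcal X}^2)\lesssim H,\qquad\gamma=\frac{\sigma_2}{6\lambda},\qquad a=40\mu\sqrt\varepsilon.
$$

Draw independently $v\sim\mathcal N(0,a^2I/d)$ and $\xi_0,\dots,\xi_{M-1}\sim\mathcal N(0,\gamma^2I)$. Put $\xi_{z+M}=-\xi_z$, and define

$$
f(x)=\frac\mu2\|x\|^2-\langle v,x\rangle,\qquad F^0(x,z)=f(x)+\langle\xi_z,x\rangle.
$$

Run the method against $F^0$ in every scenario, and let $\mathcal X$ be the set of all queried points. This set depends on $v$ and on the $\xi_z$. The next lemma controls that dependence.

**Lemma 2.** With probability at least $19/20$,

$$
|\langle\xi_z,q-q'\rangle|\le\frac{\sigma_2}2\|q-q'\|\qquad\text{for all }z\text{ and all }q,q'\in\mathcal X.\tag{6}
$$

*Proof.* Fix $z\in\{0,\dots,M-1\}$, two scenarios, and one query position in each. Let $q,q'$ be the points queried at these positions. Condition on $v$ and on the other $M-1$ independent noise vectors.

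Each scenario visits $\{z,z+M\}$ at most once. The two points submitted at that visit are determined by the conditioning, since no earlier answer involves $\xi_z$. No later call uses $\xi_z$ either. Consequently, $q$ and $q'$ depend on $\xi_z$ only through its projection $\Pi\xi_z$ onto a fixed subspace of dimension at most four.

If $q\ne q'$, let $e=(q-q')/\|q-q'\|$. Then

$$
|\langle\xi_z,e\rangle|\le\|\Pi\xi_z\|+|\langle(I-\Pi)\xi_z,e\rangle|.
$$

Given $\Pi\xi_z$, the last inner product is a centered Gaussian with variance at most $\gamma^2$. Apply the Gaussian tail bound to it and to the at most four coordinates of $\Pi\xi_z$. The right side exceeds $3\gamma\lambda=\sigma_2/2$ with probability at most $10e^{-\lambda^2/2}$. A union bound over at most $Mn_{\mathcal X}^2$ choices finishes the proof. ∎

**The admissible oracle.** Call $(v,\xi)$ *good* if (6) holds and $\|v\|\le5a$. By Lemma 2 and Markov's inequality, this has probability at least $9/10$.

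For a good pair and $0\le z<M$, Lemma 4 gives a smooth $\sigma_2$-Lipschitz function $\psi_z$ that equals $\langle\xi_z,\cdot\rangle$ on $\mathcal X$. Put $\psi_{z+M}=-\psi_z$ and

$$
F(x,z)=f(x)+\psi_z(x).
$$

This noise has mean exactly zero at every point and satisfies Assumption 3′(U). Also $\|x^*\|=\|v\|/\mu\le200\sqrt\varepsilon\le R$. So the instance is admissible.

The instance does not depend on the realized seed or trajectory. By induction on the calls, the runs against $F$ and $F^0$ coincide in every scenario.

**The statistical bound.** Suppose that $N\le d^2\gamma^2/(4a^2)$. Fix a scenario and consider the run against $F^0$, without conditioning on goodness.

By regularity, $\xi_{z_1},\dots,\xi_{z_N}$ are independent. Call $j$ reveals exactly $\Pi_j(\xi_{z_j}-v)$, where $\Pi_j$ projects onto the span of $x_j,y_j$ and is determined by the earlier answers. The posterior of $v$ is therefore Gaussian, with precision matrix

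$$
\frac d{a^2}I+\frac1{\gamma^2}\sum_{j=1}^N\Pi_j.
$$

The second summand has trace at most $2N/\gamma^2\le d^2/(2a^2)$. At least $d'=\lceil d/2\rceil$ of its eigenvalues are thus at most $d/a^2$. In the corresponding directions, the posterior variance is at least $a^2/(2d)$.

Translating a centered Gaussian cannot increase its mass in a centered ball (Anderson's inequality). Also, $\mathbb P(\chi^2_{d'}\le\eta d')\le(e\eta)^{d'/2}$ for $\eta<1$. Hence

$$
\mathbb P\big(\|\hat x-x^*\|^2\le4\varepsilon\big)
=\mathbb P\Big(\|\mu\hat x-v\|^2\le\frac{a^2}{400}\Big)
\le\mathbb P\Big(\chi^2_{d'}\le\frac{d'}{100}\Big)<\frac15.
$$

Now draw $(v,\xi)$, the seed and the trajectory independently. With probability at least $1-\frac1{10}-\frac1{10}-\frac15=\frac35$, the pair is good, the trajectory is regular, and the squared error exceeds $4\varepsilon$. Some fixed good pair therefore gives an admissible instance with expected squared error at least $12\varepsilon/5$. This contradicts $\varepsilon$-accuracy, so

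$$
N>\frac{d^2\gamma^2}{4a^2}\gtrsim\frac{d^2S^2}H.\qquad∎
$$

### C.2 Proof of Theorem 3

**A hidden direction.** Let $f_0(x)=\mu\|x\|^2$. Run the method for every seed, answering all queries with exact values of $f_0$. The resulting query set $\mathcal X$ has at most $2^{b+1}N\le e^{H_0}$ points.

Put $\delta=4\sqrt{H_0/d}\le1/2$. For a fixed unit vector $e$ and a uniform unit vector $v$, concentration on the sphere gives

$$
\mathbb P(|\langle v,e\rangle|>\delta/2)\le2e^{-d\delta^2/8}=2e^{-2H_0}.
$$

There are fewer than $e^{2H_0}/2$ pairs of points in $\mathcal X$. So for some unit vector $v$, the function $\langle v,\cdot\rangle$ is $\delta/2$-Lipschitz on $\mathcal X$. By Lemma 4, its restriction to $\mathcal X$ has a smooth $\delta$-Lipschitz extension $\psi$.

**Two objectives.** Set $a=8\mu\sqrt\varepsilon$. For two-point feedback, let $\Psi=0$. For one-point feedback, let $\Psi$ be the regularization of $\psi$ from Lemma 5 with $w=a/\mu$. Define

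$$
f_\pm(x)=f_0(x)\mp a\big(\langle v,x\rangle-\Psi(x)\big).
$$

Both functions are $\mu$-strongly convex and $3\mu$-smooth. Their minimizers satisfy $2\mu x_\pm^*=\pm a(v-\nabla\Psi(x_\pm^*))$. Since $\|\nabla\Psi\|\le1/2$,

$$
\|x_\pm^*\|\le6\sqrt\varepsilon,\qquad\pm\langle v,x_\pm^*\rangle\ge2\sqrt\varepsilon.\tag{7}
$$

**The noise.** For two-point feedback, put $\sigma=\sigma_2$ and $\Delta=a\delta$. Then $\Delta$ bounds the Lipschitz constant of $a(\psi-\Psi)$. For one-point feedback, put $\sigma=\sigma_1$ and $\Delta=a^2\delta^2/\mu$. Then $\Delta$ bounds the absolute value of $a(\psi-\Psi)$.

In both cases $\sigma/\Delta\simeq\Gamma$. If $\Delta\ge\sigma$, there is nothing to prove. Otherwise set $p=\Delta/\sigma$ under (U), and $p=\Delta^2/\sigma^2$ under (V).

Take the chain on $\{0,1\}$ with $\pi(1)=p$ that stays in place between fresh draws. Define

$$
h_\pm(x,0)=\pm a\big(\psi(x)-\Psi(x)\big),\qquad h_\pm(x,1)=-\frac{1-p}p\,h_\pm(x,0).
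$$

This noise has mean zero. Its size, measured in the same way as for $\Delta$, is at most $\Delta/p$ and has second moment at most $\Delta^2(1-p)/p$. Both instances are therefore admissible.

**Indistinguishability.** For $x\in\mathcal X$,

$$
F_\pm(x,0)=f_0(x)\mp a\big(\langle v,x\rangle-\psi(x)\big)=f_0(x).
$$

Let $\mathcal E$ be the event that all $N$ states equal $0$. On $\mathcal E$, the method returns the same output on both instances. By (7), its two squared errors sum to at least $8\varepsilon$. Accuracy on both instances then forces $\mathbb P(\mathcal E)\le1/4$.

On the other hand, $\mathbb P(\mathcal E^c)\le p(1+\theta N)$. Hence $1+2N/\tau\ge3/(4p)$, which proves both claims. ∎

### C.3 Proof of Corollary 1

The upper bounds follow from Theorem 1, because $(d+\tau)S^2\lesssim\sqrt{d\tau(d+\tau)}\,S$ when $S^2\le\min\{d,\tau\}$.

For the lower bounds we may assume $N\le2d\tau S^2$, since both claimed rates are at most this number. With $b=0$ we then have $H_0\le2\log(2d\tau S)$. The condition on $d$ ensures that $H_0\le d/64$ and that $\Gamma$ exceeds any prescribed universal constant.

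Theorem 3 now gives $N=\tilde\Omega(d\tau S^2)$ under (V) and $N=\tilde\Omega(\tau\sqrt dS)$ under (U). The latter is the claimed rate for $\tau\ge d$.

For two-point feedback with $\tau\le d$, apply Theorem 2 separately to the cases $N\le\tau$ and $N>\tau$. This gives

$$
N=\tilde\Omega\big(\min\{d^2S^2,\ d\sqrt\tau S\}\big)=\tilde\Omega(d\sqrt\tau S).\qquad∎
$$

## D Basic facts

**Lemma 3 (concentration on the grid).** Let $u$ be a direction from Section 2.1, and let $\phi$ be odd and $\Lambda$-Lipschitz on $[-1,1]^m$. For every random variable $\chi\in[0,1]$, possibly dependent on $u$,

$$
\mathbb E\phi(u)^2\lesssim\Lambda^2,\qquad\mathbb E[\chi\,\phi(u)^2]\lesssim\Lambda^2\ell\,(\mathbb E\chi+1/n).
$$

*Proof.* For $m=1$ we have $|\phi(1)|\le\Lambda$. Let $m\ge2$. The uniform law on the cube is the image of the standard Gaussian under an odd 1-Lipschitz map, namely $y\mapsto2\Phi(y)-1$ in each coordinate, where $\Phi$ is the normal distribution function. Rounding to the grid moves a point by at most $\sqrt m/n\le1$. Gaussian concentration thus gives

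$$
\mathbb P\big(|\phi(u)|>(1+r)\Lambda\big)\le2e^{-r^2/2}.
$$

Integrating proves the first bound. Splitting the expectation at $r=\sqrt{2\ell}$ proves the second. ∎

**Lemma 4 (smooth extension).** For $\delta>0$, a $\delta$-Lipschitz function $\phi$ on a finite set $\mathcal X\subset\mathbb R^d$ has a smooth $2\delta$-Lipschitz extension to $\mathbb R^d$.

*Proof.* McShane's extension $\min_{q\in\mathcal X}[\phi(q)+\delta\|x-q\|]$ is $\delta$-Lipschitz. Mollifying it at radius $\eta$ preserves this constant and changes its values by at most $\delta\eta$. Restore the values on $\mathcal X$ by adding multiples of fixed smooth bumps with disjoint supports. The Lipschitz constant of this correction tends to zero with $\eta$. ∎

**Lemma 5 (Lasry–Lions regularization).** Let $\psi$ be $\delta$-Lipschitz and $w>0$. There is a $\delta$-Lipschitz function $\Psi$, with a $1/w$-Lipschitz gradient, such that $|\Psi-\psi|\le\delta^2w$.

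*Proof.* Put

$$
\phi(y)=\inf_z\Big[\psi(z)+\frac{\|y-z\|^2}{4w}\Big],\qquad\Psi(x)=\sup_y\Big[\phi(y)-\frac{\|x-y\|^2}{2w}\Big].
$$

Both operations preserve the Lipschitz constant. Moreover, $\psi-\delta^2w\le\phi\le\psi$ and $\phi\le\Psi\le\phi+\delta^2w/2$.

The function $\Psi+\|\cdot\|^2/(2w)$ is convex, being a supremum of affine functions. Similarly, $\phi-\|\cdot\|^2/(4w)$ is concave. The identity

$$
\Psi(x)-\frac{\|x\|^2}{2w}=\sup_y\Big[\phi(y)-\frac{\|y\|^2}{4w}-\frac{\|y-2x\|^2}{4w}\Big]
$$

expresses the left side as a partial supremum of a jointly concave function, so it is concave. These two properties imply that $\Psi$ is differentiable with a $1/w$-Lipschitz gradient. ∎
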